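# SHARP BOUNDS ON THE WORST-CASE UPHILL CLIMB IN SHALLOW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a one-hidden-layer ReLU network with $d$ inputs and $m$ neurons, trained on $n$ samples under squared loss, with no penalty or bound on the weights. Descent paths to global minima always exist for $n\le m$, and may not exist for somewhat larger $n$. We ask how far the loss must rise when they do not. A rise of $\|y\|^2$, the loss of the zero network, is trivially enough. For $d\ge3$ and even $m\ge20$, we show that this bound is the best possible as soon as $n=m+1$. The worst-case climb therefore jumps from $0$ to $\|y\|^2$ when a single sample is added. The worst-case barrier between two global minima makes the same jump at $n=m$. For the same $d,m$ and $n\ge m+2d-5$, we construct local minima with quadratic growth in the first layer, at nearly any prescribed loss between $2d-6$ and $n-2$, that cannot be improved without first climbing above $n-\epsilon$. The labels are $\pm1$, the inputs have comparable norms, and for $d\ge4$ nine neurons fit the data exactly.

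## 1 INTRODUCTION

A loss landscape has the *descent path property* if every point is joined to a global minimum by a path along which the loss never increases. Shallow networks of width $m$ have this property on every training set of size $n\le m$ (Venturi et al., 2018). Sharifnassab, Salehkaleybar and Golestani (2020) showed that ReLU networks with $d$ inputs can lose it once $n\ge m+2d-2$. Their obstruction is a *cupped minimum*, a point around which the loss grows at least quadratically in the first-layer weights.

That result shows that some climb is needed, but gives no estimate of its size. The size matters, because noisy training methods tolerate small increases of the loss. One might hope that a network with $n-1$ neurons behaves almost like one with $n$ neurons, or that tolerating a climb of a few percent would reduce the required width substantially. We show that both hopes fail in the worst case. A network may have to give up essentially all of its fit before it can improve that fit at all.

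### 1.1 Background

Several works construct obstructions to descent. Venturi et al. (2018, Theorem 12) give data distributions whose population loss has valleys of any prescribed depth. Their labels are chosen according to the depth, and the statement does not compare the depth with the size of the labels. Li et al. (2018) construct strict poor local minima at width $n-1$ for a class of activations other than ReLU. Kuditipudi et al. (2019) give, for every width, a training set generated by a small teacher on which the global minima of a ReLU network are disconnected. Nguyen (2021) proves that width $n+1$ connects all sublevel sets for a class of activations that includes leaky ReLU. His example of disconnected minima at width $n$ needs $n$ linearly independent label vectors, and hence $n$ outputs.

Other works bound barriers from above. Freeman and Bruna (2017) show that the barriers of regularized shallow ReLU networks vanish as the width grows. Baturin (2026) obtains the rate $O(m^{-1/(d-1)})$ at fixed levels above the limiting optimum, for Lipschitz losses with bounded first-layer weights and an $\ell_1$ penalty. Kuditipudi et al. (2019) and Shevchenko and Mondelli (2020) obtain small barriers between dropout-stable solutions and between SGD solutions, respectively. The special role of the zero network appears in Safran and Shamir (2016), who construct decreasing paths from points whose loss exceeds that of the zero network.

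We know of no earlier result that determines the worst-case climb, relative to the size of the labels, at a width where it is nonzero in the unregularized problem.

### 1.2 Our contributions

Let $d\ge3$ and let $m\ge20$ be even. For every $n$ we determine the worst-case climb and the worst-case barrier between global minima, as fractions of $\|y\|^2$. Each is either $0$ or $1$. In particular, permitting a climb of $0.99\|y\|^2$ does not extend the guarantee of Venturi et al. (2018) by even one sample.

For these widths we also strengthen the theorem of Sharifnassab et al. (2020). When $n\ge m+2d-5$, we obtain cupped minima whose surrounding barrier is arbitrarily close to the highest possible level. Their loss can be prescribed, and the barrier survives small perturbations of the data.

We use their mechanism of holding each neuron in place with $d-1$ samples on its kink, and their picture of two interlaced polygons. The new ingredient is a network that is held in place in this way *while its output is zero on every sample*. Moving the data by $\delta$ and multiplying the weights by about $1/\delta$ turns it into a good fit. To rearrange its neurons, a path must first shrink the weights again, which erases the fit.

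### 1.3 Outline

Section 2 fixes the model, and Section 3 states the results. Section 4 contains the construction, and Section 5 discusses its limits. Supporting proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 Model

A training set consists of inputs $X=(X_1,\dots,X_n)$ in $\mathbb R^d$ and labels $y\in\mathbb R^n$. Let $\sigma(z)=\max(z,0)$. The *feature* of $u\in\mathbb R^d$ is $\phi_X(u)=\big(\sigma(u^TX_i)\big)_{i\le n}$. We index neurons by $r=0,\dots,m-1$. For $w=(w_r)\in\mathbb R^{md}$ and $v\in\mathbb R^m$, the output and the loss are

$$\hat y_X(w,v)=\sum_r v_r\,\phi_X(w_r),\qquad F(w,v)=\|\hat y_X(w,v)-y\|^2. \tag{1}$$

We omit the subscript $X$ when it is clear. The attainable outputs form a finite union of polyhedral cones, so $F$ attains its minimum. A *path* is a continuous curve in $(w,v)$, so both layers may move.

### 2.2 Properties of the landscape

**Definition 1** (Cupped minimum; Sharifnassab et al., 2020). *A point $w$ is a cupped minimum of $F(\cdot,v)$ if, for some $a>0$, the inequality $F(w',v)\ge F(w,v)+a\|w'-w\|^2$ holds for all $w'$ near $w$.*

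**Definition 2** (Climb and barrier). *The rise of a path is its largest loss minus its initial loss. The climb of a point is the infimum of the rise over paths from that point to a global minimum. The barrier between two global minima is the infimum of the rise over paths joining them.*

Let $\mathsf C(m,n,d)$ be the supremum of $\text{climb}/\|y\|^2$ over all training sets with $y\neq0$ and all points. Let $\mathsf B(m,n,d)$ be the corresponding supremum of $\text{barrier}/\|y\|^2$.

Any two points can be joined by shrinking $v$ to zero, moving $w$, and growing $v$ again. Since $F$ is convex in $v$, the loss on this path never exceeds the largest of $\|y\|^2$ and the two endpoint losses. Hence

$$0\le\mathsf C(m,n,d)\le1,\qquad 0\le\mathsf B(m,n,d)\le1. \tag{2}$$

## 3 MAIN RESULTS

In the first theorem the labels are $\pm1$, so the zero network has loss $n$.

**Theorem 1.** *Let $d\ge3$, let $m\ge20$ be even, and let $n\ge m+2d-5$. Fix $L\in(2d-6,\,n-2]$ and $\epsilon>0$, and put $v_r=(-1)^r$. There are a training set with $y_i\in\{-1,1\}$ and $1/3\le\|X_i\|\le1$, and weights $w$, with the following properties.*

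*(a) The minimum of $F(\cdot,v)$ is zero. If $d\ge4$, it is attained with at most nine nonzero neurons.*

*(b) The point $w$ is a cupped minimum of $F(\cdot,v)$, with $F(w,v)>0$ and $|F(w,v)-L|<\epsilon$.*

*(c) Every path from $(w,v)$ to a point of smaller loss passes through a point of loss greater than $n-\epsilon$.*

For example, take $d=3$ and $n=m+1$. A network can have mean squared error $0.01$ and be unable to improve on it without first passing through mean squared error $0.99$. The next corollary shows that the climb does not depend on exact coincidences in the data.

**Corollary 1.** *Under the assumptions of Theorem 1, there are a point $(w,v)$ and a nonempty open set of training sets on which $|F(w,v)-L|<\epsilon$, $\big|\|y\|^2-n\big|<\epsilon$, and every path from $(w,v)$ to a global minimum exceeds loss $n-\epsilon$. In particular, this event has positive probability for independent Gaussian inputs and labels.*

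The construction also determines the two worst-case quantities exactly.

**Theorem 2.** *For all $d\ge3$, all even $m\ge20$, and all $n\ge1$,*

$$\mathsf C(m,n,d)=\begin{cases}0,&n\le m,\\ 1,&n>m,\end{cases}\qquad\qquad \mathsf B(m,n,d)=\begin{cases}0,&n<m,\\ 1,&n\ge m.\end{cases}$$

*The values are unchanged if we require $y_i\in\{-1,1\}$ and $1/3\le\|X_i\|\le1$.*

The new statements are the two values $1$. The zero for $\mathsf C$ is due to Venturi et al. (2018), and the zero for $\mathsf B$ follows from the argument of Nguyen (2021).

Finally, the level $n-\epsilon$ in Theorem 1 cannot be raised to $n$, and the weights must grow as $\epsilon\to0$.

**Proposition 1.** *Suppose that $y_i\in\{-1,1\}$, that $\|X_i\|\le1$, and that $m-1$ neurons fit the data exactly. Let $F(w,v)=L<n$ and $W=\sum_r|v_r|\|w_r\|$. Then there is a path from $(w,v)$ to zero loss on which*

$$F\le\max\Big\{L,\ n-\frac{(n-L)^2}{4nW^2}\Big\}.$$

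Theorem 1 is proved in Section 4. The other three statements are proved in Appendix D.

## 4 PROOF OF THE MAIN RESULT

Subsection 4.1 defines null configurations and shows that they create high barriers. Subsection 4.2 exhibits one. Subsection 4.3 perturbs it so that a point of loss close to $L$ appears behind the barrier. Subsection 4.4 shows that this point is cupped and is the best one behind the barrier.

### 4.1 Preliminaries

**Definition 3** (Null configuration). *A training set $(X,y)$, nonzero vectors $u_0,\dots,u_{m-1}\in\mathbb R^d$, and signs $v\in\{-1,1\}^m$ form a null configuration if the following hold.*

- (p1) *We have $\sum_rv_r\phi(u_r)=0$. Up to scale, this is the only linear dependence among the $\phi(u_r)$.*
- (p2) *For each $r$, the inputs orthogonal to $u_r$, called its pins, are $d-1$ linearly independent vectors, possibly repeated. Every pin $X_i$ satisfies $v_ry_i<0$.*
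- (p3) *For each $r$, there are multipliers $\alpha_{ri}$ with $\sum_i\alpha_{ri}y_iX_i=0$. Here $\alpha_{ri}=1$ if $u_r^TX_i>0$, $\alpha_{ri}=0$ if $u_r^TX_i<0$, and $\alpha_{ri}\in(0,1)$ on pins.*

Properties (p2) and (p3) are the conditions that Sharifnassab et al. (2020, Appendix E) arrange for the residual. Because of (p1), our residual is the label vector itself. It certifies rigidity much as an equilibrium stress does for a tensegrity framework (Roth and Whiteley, 1981).

Fix a null configuration. Choose $0<R<\min_r\|u_r\|$ such that $R\|X_i\|<|u_r^TX_i|$ whenever $u_r^TX_i\ne0$. Let $B_r$ be the closed ball of radius $R$ around $u_r$.

**Lemma 1.** *We have $y^T\phi(u_r)=0$. Moreover, there is $\mu>0$ such that, for all $r$ and all $u\in B_r$,*

$$v_r\,y^T\phi(u)\le-\mu\operatorname{dist}(u,\mathbb Ru_r). \tag{3}$$

*Proof.* Put $z_i=u^TX_i$. Away from the pins, $z_i$ has the sign of $u_r^TX_i$. Subtracting $v_r\sum_i\alpha_{ri}y_iz_i=0$ therefore gives

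$$v_r\,y^T\phi(u)=-\sum_{\text{pins}}|y_i|\big(\sigma(z_i)-\alpha_{ri}z_i\big).$$

This vanishes at $u_r$. Each bracket is at least $\min(\alpha_{ri},1-\alpha_{ri})|z_i|$, and the pins span $u_r^\perp$. This proves (3). □

Let $\mathbf u=(u_r)\in\mathbb R^{md}$. For $T_0>0$, define the closed truncated cone

$$U=\big\{T(\mathbf u+\theta):\ T\ge T_0,\ \theta\perp\mathbf u,\ \|\theta\|\le R\big\}. \tag{4}$$

Its boundary $\partial U$ consists of the points with $T=T_0$ or $\|\theta\|=R$. The $r$-th block of any point of $U$ is a positive multiple of a point of $B_r$. In particular, it is nonzero.

**Lemma 2.** *One can choose $T_0$ so that the following holds for every $\epsilon>0$. For all training sets in some open neighborhood of $(X,y)$, the loss $F(\cdot,v)$ exceeds $\|y\|^2-\epsilon$ everywhere on $\partial U$.*

*Proof.* Suppose that $\hat y_X(\mathbf u+\theta,v)=0$, with $\theta$ as in (4). Taking the inner product with $y$ and using (3), we find that each block of $\mathbf u+\theta$ is a positive multiple of $u_r$. By (p1) these multiples are equal, so $\theta=0$.

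By compactness, $\|\hat y_X(\mathbf u+\theta,v)\|\ge2a$ for some $a>0$ whenever $\|\theta\|=R$. For inputs $X'$ near $X$, the same norm is at least $a$. Put $T_0=2\|y\|/a$.

Consider a nearby training set $(X',y')$. Where $\|\theta\|=R$, the output has norm at least $2\|y\|$. The loss there is at least $(2\|y\|-\|y'\|)^2$, which tends to $\|y\|^2$ as $y'\to y$.

Where $T=T_0$, inequality (3) gives $y^T\hat y_X\le0$, so the unperturbed loss is at least $\|y\|^2$. This part of $\partial U$ is compact, and continuity completes the proof. □

We fix this $T_0$. The next lemma lets the output layer move. It uses the rescaling from Lemma 1 of Sharifnassab et al. (2020).

**Lemma 3.** *For any training set, consider a path $(w(s),v(s))$ with $w(0)\in U$ and $v(0)=v$. Either the path attains a loss value that $F(\cdot,v)$ takes on $\partial U$, or else $v(s)$ keeps its signs and every loss value on the path is taken by $F(\cdot,v)$ on $U$.*

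*Proof.* The curve $\tilde w(s)=\big(|v_r(s)|w_r(s)\big)_r$ is continuous. On any interval $[0,s_0]$ on which it stays in $U$, its blocks are nonzero. On that interval no $v_r(s)$ vanishes, and so $F(w(s),v(s))=F(\tilde w(s),v)$. If the curve leaves $U$, take $s_0$ to be the infimum of the times at which it is outside. Then $\tilde w(s_0)\in\partial U$. □

### 4.2 A geometric configuration

Put

$$t=m/2\ge10,\qquad h=\pi/t,\qquad\omega=e^{\mathrm ih},\qquad c=\cos h,\qquad\tau=\sin^2h<1/10.$$

Thus $\cos2h=1-2\tau$ and $\cos3h=c(1-4\tau)$. For a parameter $\beta\in[5\tau/4,2\tau]$, define $p,S_+,S_-$ by

$$pc=1-\beta+\frac\beta t,\qquad S_+=\frac\beta{1-\beta},\qquad\Big(1-\frac3t\Big)S_-\cos3h=(3-4\tau)(c-p). \tag{5}$$

For $d\ge4$, we write points of $\mathbb R^d$ as $(z,x_+,x_-,\xi)\in\mathbb C\times\mathbb R\times\mathbb R\times\mathbb R^{d-4}$. For $d=3$, we will have $S_+=S_-$. In that case $x_+$ and $x_-$ denote the same single coordinate, and $\xi$ is absent.

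**Ring points.** For $j\in\mathbb Z_m$, let

$$P_j=\begin{cases}(\omega^j,\ 1,\ 1,\ 0),&j\text{ even},\\ (p\omega^j,\ 1+S_+/t,\ 1+S_-/t,\ 0),&j\text{ odd}.\end{cases}$$

Let $n'=n-(2d-6)$. In this subsection we only need $n'\ge m$. Write $n'=qm+k_0$ with $0\le k_0<m$. Put $q_j=q+1$ for $j=1,\dots,k_0$, and $q_j=q$ otherwise. The training set contains $q_j$ copies of the input $(q/q_j)P_j$, each with label $(-1)^j$.

**Anchors.** If $d\ge4$, choose affinely independent $\xi_1,\dots,\xi_{d-3}\in\mathbb R^{d-4}$ with sum zero and norms at most one. For each $k$, add the input $(0,0,-1,\xi_k)$ with label $-1$, and the input $(0,-1,0,\xi_k)$ with label $+1$. There are now $n$ samples.

**Neurons.** Identify vectors with linear functionals, and put

$$\ell_r=\begin{cases}(1-\beta)\,x_+-\operatorname{Re}(\omega^{-r}z),&r\text{ even},\\ (\cos3h)\,x_--\operatorname{Re}(\omega^{-r}z),&r\text{ odd},\end{cases}\qquad\quad\nu=\frac{t(1-\beta)+\beta}{t\cos3h+8c\tau}. \tag{6}$$

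Let $v_r=(-1)^r$. Let $u_r=\ell_r$ for even $r$, and $u_r=\nu\ell_r$ for odd $r$.

**Proposition 2.** *For a suitable $\beta$, with $S_-=S_+$ if $d=3$ and $S_->S_+$ if $d\ge4$, the above is a null configuration. It has the following additional properties.*

*(i) For even $r$, $\ell_r(P_j)$ is negative at $j=r$, zero at $j=r\pm1$, and positive otherwise. For odd $r$, it is negative at $j=r,r\pm1,r\pm2$, zero at $j=r\pm3$, and positive otherwise.*

*(ii) The functional $\ell_r$ is zero on anchors with label $-v_r$ and negative on the other anchors.*

*(iii) The multipliers agree on identical inputs. On the ring pins of an even neuron they equal $1-1/(2pc)$.*

*(iv) We have $4/5<p<c$ and $\nu>4/5$. All inputs have norm in $(0.6,1.8)$.*

The proof is in Appendix A. Dividing the inputs by $1.8$ and multiplying $w$ by $1.8$ preserves the loss. Thus (iv) gives the normalization in Theorem 1, also after small perturbations.

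### 4.3 Constructing a landscape with a deep minimum

Now let $n'>m$, so that $q_1\ge2$. We perturb the inputs twice, always staying within the neighborhood given by Lemma 2.

For given inputs, say that $\rho\in\mathbb R^n$ *locks neuron $r$ at* $u'\in\operatorname{int}B_r$ if $v_r\rho^T\phi(u)\le0$ for all $u\in B_r$, with equality exactly at the positive multiples of $u'$. Our goal is a residual that locks every neuron and has squared norm close to $L$.

**Step 1: Separating one sample.** Let $a=(q/q_0)P_0$ and $b=(q/q_1)P_1$. Select one copy of $b$, and call its index $*$. Let $X^\eta$ be obtained by moving that input to $b+\eta a$, where $\eta>0$.

Let $e_*$ be the corresponding coordinate vector. Let $\bar e_a$ and $\bar e_b$ be the uniform probability vectors on the copies of $a$ and on the remaining copies of $b$. Split $y=y^\circ+y^\bullet$ into its ring part and its anchor part. For $\kappa>0$, define

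$$\tilde y=y^\circ+e_*-\bar e_b,\qquad\zeta=e_*-\bar e_b-\eta\bar e_a,\qquad\rho^\circ=\tilde y+\kappa\zeta. \tag{7}$$

The vector $\tilde y$ transfers the label of sample $*$ to the unmoved copies of $b$. Consequently,

$$(\tilde y+y^\bullet)^T\phi_{X^\eta}(u)=y^T\phi_X(u)\quad\text{for all }u. \tag{8}$$

By subadditivity of $\sigma$,

$$\zeta^T\phi_{X^\eta}(u)=\sigma(u^Tb+\eta u^Ta)-\sigma(u^Tb)-\eta\,\sigma(u^Ta)\le0. \tag{9}$$

By Proposition 2(i), the numbers $u_r^Ta$ and $u_r^Tb$ never have strictly opposite signs, and they are never both zero. So (9) is an equality at each $u_r$, and sample $*$ is not a pin of any neuron. It follows that (p1) still holds for $X^\eta$.

**Lemma 4.** *For fixed $\kappa$ and all small $\eta$, the vector $\lambda\rho^\circ+y^\bullet$ locks every neuron $r$ at $u_r$ on the inputs $X^\eta$, for every $\lambda\in(0,1]$.*

*Proof.* First let $\lambda=1$. For even $r$, combine (3), (8) and (9).

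For odd $r$, we have $u_r^Tb\ne0$. If $\eta$ is small, both $u^Tb$ and $u^T(b+\eta a)$ have the sign of $u_r^Tb$ throughout $B_r$. Then (9) equals $-\eta\sigma(-u^Ta)$ if that sign is positive, and $-\eta\sigma(u^Ta)$ if it is negative. This expression vanishes on the ray of $u_r$, so its absolute value is at most $\eta\|a\|\operatorname{dist}(u,\mathbb Ru_r)$. By (3) and (8), it suffices to take $\kappa\eta\|a\|<\mu$.

For general $\lambda$, write the vector as $\lambda(\rho^\circ+y^\bullet)+(1-\lambda)y^\bullet$. By Proposition 2(ii), $v_r(y^\bullet)^T\phi(u)$ is nonpositive on $B_r$ and vanishes at $u_r$. □

**Step 2: Choosing the loss level.** Put

$$\lambda=\frac{(y^\circ)^T\rho^\circ}{\|\rho^\circ\|^2},\qquad T_1=\tilde y^T(y^\circ-\lambda\rho^\circ),\qquad\chi=\|e_*-\bar e_b\|^2\in(1,2].$$

The vectors $y^\circ$ and $e_*-\bar e_b$ are orthogonal. Hence, as $\eta\to0$,

$$\lambda\to\frac{n'}{n'+(1+\kappa)^2\chi}\in(0,1),\qquad T_1\to n'\Big(1-\frac{n'+(1+\kappa)\chi}{n'+(1+\kappa)^2\chi}\Big)>0,$$

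and

$$\|\lambda\rho^\circ+y^\bullet\|^2\to2d-6+\frac{n'^2}{n'+(1+\kappa)^2\chi}. \tag{10}$$

The right side of (10) exceeds $n-2$ at $\kappa=0$ and decreases to $2d-6$ as $\kappa\to\infty$. Choose $\kappa>0$ so that it equals $L$. Then fix $\eta$ so small that Lemma 4 applies, $0<\lambda<1$, $T_1>0$, and the left side of (10) is positive and within $\epsilon/2$ of $L$.

**Step 3: Making the output nonzero.** Let $\Delta$ and $\Delta_*$ be vectors in the $z$-plane. Obtain $X(\delta)$ from $X^\eta$ by adding $\delta\Delta$ to every remaining copy of $b$, and $\delta\Delta_*$ to sample $*$.

Let $u_r(\delta)$ be the orthogonal projection of $u_r$ onto the line orthogonal to its moved pins. For small $\delta$, this vector is smooth in $\delta$, and its sign pattern on the inputs is constant. Therefore

$$f(\delta)=\sum_rv_r\,\phi_{X(\delta)}\big(u_r(\delta)\big)$$

is smooth, with $f(0)=0$. Write $f'$ for its derivative at $0$.

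**Lemma 5.** *One can choose $\Delta$ and $\Delta_*$ so that $\tilde y^Tf'=1$ and $(\rho^\circ)^Tf'=0$.*

The proof is in Appendix B. Fix such a choice.

**Step 4: The weights.** Let $Z\subset\mathbb R^n$ consist of the vectors that vanish on the anchors and are constant on each group of identical inputs of $X^\eta$. It has dimension $m+1$. It contains $y^\circ$, $\tilde y$, $\rho^\circ$, and all the features $\phi_{X(\delta)}(u_r(\delta))$.

Let $V$ be the span of these features at $\delta=0$. It has dimension $m-1$, and it is orthogonal to $\tilde y$ and $\rho^\circ$ by (8) and (9). Lemma 5 now gives

$$V\oplus\mathbb Rf'=Z\cap(\rho^\circ)^\perp.$$

The orthogonal projection of $y$ onto this space is $y^\circ-\lambda\rho^\circ$. Taking its inner product with $\tilde y$ shows that it lies in $T_1f'+V$.

For $\delta>0$, consider the $m$ vectors

$$f(\delta)/\delta\qquad\text{and}\qquad v_r\phi_{X(\delta)}(u_r(\delta)),\quad r=1,\dots,m-1.$$

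They span the same space as the $m$ features. By (p1), they converge to a basis of $V\oplus\mathbb Rf'$. So the features are independent for small $\delta>0$. Moreover, the projection of $y$ onto their span converges as $\delta\to0$, and so do its coefficients in the displayed basis. The coefficient of $f(\delta)/\delta$ tends to $T_1$. Thus the projection equals

$$\sum_r\lambda_r(\delta)\,v_r\,\phi_{X(\delta)}(u_r(\delta)),\qquad\text{where }\delta\lambda_r(\delta)\to T_1>0\text{ for every }r.$$

Set $w_r=\lambda_r(\delta)u_r(\delta)$. Then $\delta w\to T_1\mathbf u$, so $w\in\operatorname{int}U$ for small $\delta$. The residual is orthogonal to all $m$ features, and

$$\rho(\delta):=y-\hat y_{X(\delta)}(w,v)\ \longrightarrow\ \lambda\rho^\circ+y^\bullet. \tag{11}$$

### 4.4 Proving the cupped minimum and climb properties

**Lemma 6.** *For all small $\delta>0$, the residual $\rho(\delta)$ locks every neuron $r$ at $u_r(\delta)$ on the inputs $X(\delta)$.*

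**Lemma 7.** *For all small $\delta>0$, the training set $(X(\delta),y)$ satisfies Theorem 1(a).*

These lemmas are proved in Appendices B and C, respectively. Fix a small $\delta>0$, take $(X(\delta),y)$ as the training set, and write $\rho=\rho(\delta)$. By Step 2 and (11), the loss $F(w,v)=\|\rho\|^2$ is positive and within $\epsilon$ of $L$.

Since $\rho^T\hat y(w,v)=0$, every $w'$ satisfies

$$F(w',v)-F(w,v)=\|\hat y(w',v)-\hat y(w,v)\|^2+\big(-2\rho^T\hat y(w',v)\big). \tag{12}$$

For $w'\in U$, both terms are nonnegative by Lemma 6. The second vanishes only if every $w'_r$ is a positive multiple of $w_r$. In that case the first vanishes only if $w'=w$, because the features are independent. Hence $w$ is the unique minimizer of $F(\cdot,v)$ on $U$. Part (c) follows from Lemmas 2 and 3.

It remains to prove quadratic growth. Choose $R_1>0$ so that the closed $R_1$-ball around $w$ lies in $U$, and no nonzero $w_r^TX_i(\delta)$ changes sign on it. For $\|\theta\|=R_1$, the output $\hat y(w+s\theta,v)$ is then affine in $s\in[0,1]$. The two terms of (12) scale as $s^2$ and $s$, respectively. Therefore

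$$F(w+s\theta,v)-F(w,v)\ge s^2\big(F(w+\theta,v)-F(w,v)\big).$$

The last bracket has a positive minimum on the sphere $\|\theta\|=R_1$. So $w$ is cupped, and Theorem 1 is proved. □

## 5 DISCUSSION

For $d\ge3$ and even $m\ge20$, the width condition for descent paths has no approximate version that holds for all data and all weights. One sample beyond it, no bound on the climb of the form $a\|y\|^2$ with $a<1$ is valid. Theorems on small barriers must therefore restrict the weights, the data, or the endpoints. For $d\ge4$, assuming only that a small network fits the data is not enough, since nine neurons fit our examples at every such width.

The examples are adversarial. We do not estimate the probability in Corollary 1, and we do not claim that training from a random initialization reaches these minima. Their weights are large, as Proposition 1 shows they must be when $\epsilon$ is small. The exact trade-off between the weight norm and $\epsilon$ is not determined here.

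Our construction does not cover odd widths or $d\le2$. Also, for $d\ge4$ and $m<n<m+2d-5$, Theorem 2 uses inputs that lie in a three-dimensional subspace. It would be interesting to know whether nearly maximal climbs occur on open sets of data throughout that range.

## APPENDICES

## A PROOF OF PROPOSITION 2

**Choice of $\beta$.** Equation (5) gives

$$S_-=\frac{(3-4\tau)\big((t-1)\beta-t\tau\big)}{(t-3)(1-\tau)(1-4\tau)}.$$

At $\beta=5\tau/4$, the second factor in the numerator is $(t-5)\tau/4$. Since $3-4\tau<5(1-4\tau)$, we get $S_-<5\tau/(4(1-\tau))<S_+$.

At $\beta=2\tau$, that factor is $(t-2)\tau$. Since $3-4\tau>2$ and $(1-\tau)(1-4\tau)<1-2\tau$, we get $S_->2\tau/(1-2\tau)=S_+$.

Let $\beta_0\in(5\tau/4,2\tau)$ be the largest solution of $S_-=S_+$ in this interval. For $d=3$, take $\beta=\beta_0$. For $d\ge4$, take $\beta$ slightly larger, so that $S_--S_+$ is positive and as small as we wish. By continuity, strict inequalities and lower bounds on rank need only be checked at $\beta_0$. There we write $S$ for the common value of $S_\pm$.

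**Property (iv).** We have $\beta<1/5$, so $S<1/4$ and $S/t<1/40$. Next, $pc>1-\beta>4/5$. Also $\beta(1-1/t)>\tau$, which gives $pc<c^2$. The denominator of $\nu$ equals $(t-2)\cos3h+2c<t$, so $\nu>1-\beta$.

Finally, $1.64<\|P_j\|^2<3.11$ and $1/2\le q/q_j\le1$, while the anchors have norms in $[1,\sqrt2]$. This gives the bounds on the inputs.

**Properties (i), (ii) and (p2).** Property (ii) is immediate from (6). For even $r$,

$$\ell_r(P_{r+k})=\begin{cases}1-\beta-\cos kh,&k\text{ even},\\ p(c-\cos kh),&k\text{ odd}.\end{cases}$$

This has the stated signs because $0<\beta<2\tau$. Its value at $k=0$ is $-\beta$.

For odd $r$,

$$\ell_r(P_{r+k})=\begin{cases}(1+S_-/t)\cos3h-p\cos kh,&k\text{ even},\\ \cos3h-\cos kh,&k\text{ odd}.\end{cases}$$

This is $-4c\tau$ at $k=\pm1$, zero at $k=\pm3$, and positive for $4\le|k|\le t$. Denote its values at $k=0$ and $k=\pm2$ by $-D_0$ and $-D_2$. At $\beta_0$ we have $pc=(1+S/t)(1-\beta)$, and so

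$$D_2=\frac{1+S/t}{c}\big(3\tau-4\tau^2-\beta(1-2\tau)\big)>0,\qquad D_0-2D_2=(1-4\tau)\big((1+S/t)c-p\big)>0. \tag{13}$$

This proves (i).

Each neuron therefore has two distinct ring pins and $d-3$ anchor pins, all with label $-v_r$. The $z$-components of the ring pins are independent, because they make an angle $2h$ or $6h$ in $(0,\pi)$. The anchor pins have $z=0$, and they are independent because the $\xi_k$ are affinely independent. This proves (p2).

**Property (p3).** Let $E=(0,S_+,S_-,0)$, so that $\sum_j(-1)^jP_j=-E$.

For even $r$, give the ring pins the multiplier $1-\gamma$, where $\gamma=1/(2pc)\in(0,1)$. The ring samples contribute

$$q\big[-E-P_r+\gamma(P_{r-1}+P_{r+1})\big]$$

to the sum in (p3). The $z$-component of the bracket is $\omega^r(-1+2\gamma pc)=0$. Its $x_+$-component is $-S_+-1+1/(1-\beta)=0$. This settles $d=3$.

For $d\ge4$, the $x_-$-component of the bracket is $-(1-2\gamma/t)(S_--S_+)$. We cancel it by giving each anchor with label $-1$ the multiplier

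$$q(1-2\gamma/t)(S_--S_+)/(d-3).$$

For odd $r$, give the ring pins the multiplier $1-\gamma'$, where $2\gamma'=1-(1-3/t)S_-\in(0,1)$. The ring samples contribute

$$q\big[-E+P_{r-2}+P_r+P_{r+2}-P_{r-1}-P_{r+1}-\gamma'(P_{r-3}+P_{r+3})\big].$$

The $x_-$-component of the bracket is $1-(1-3/t)S_--2\gamma'=0$. Its $z$-component is

$$\omega^r\big(p(3-4\tau)-2c-2\gamma'\cos3h\big),$$

which vanishes by (5). For $d\ge4$, its $x_+$-component is $(1-3/t)(S_--S_+)$. We cancel it by giving each anchor with label $+1$ the multiplier

$$q(1-3/t)(S_--S_+)/(d-3).$$

The $\xi$-components cancel because $\sum_k\xi_k=0$. All anchor multipliers lie in $(0,1)$ when $\beta$ is close enough to $\beta_0$. This proves (p3) and (iii).

**Property (p1): existence of the dependence.** The features vanish on the anchors. It therefore suffices to study the $m\times m$ matrix $\Phi_{jr}=\sigma(\ell_r(P_j))$. Applying $\ell_r$ to (p3) gives $\sum_j(-1)^j\Phi_{jr}=0$.

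By rotational symmetry, the sum of the even columns is constant on even rows and constant on odd rows. The identity just obtained forces the two constants to agree. The same is true for the sum of the odd columns.

Use $\sigma(\ell)=\ell+\sigma(-\ell)$ to evaluate these sums in row $0$. They equal $t(1-\beta)+\beta$ and $t\cos3h+8c\tau$, respectively. By the definition of $\nu$, it follows that $\sum_rv_r\phi(u_r)=0$. Evaluating the second sum in row $1$ instead gives, at $\beta_0$,

$$D_0+2D_2=8c\tau-S\cos3h. \tag{14}$$

**Property (p1): uniqueness.** We show that $\Phi$ has rank at least $m-1$ at $\beta_0$. It commutes with the shift of indices by two. It therefore splits into $2\times2$ blocks indexed by the integers $-t/2<k\le t/2$. Block $k$ acts on vectors that equal $A\omega^{kr}$ for even $r$ and $A'\omega^{kr}$ for odd $r$.

The block $k=0$ is nonzero by the preceding computation. For $k\ne0,\pm1$, the sum $\sum_r\omega^{kr}\ell_r$ over either parity vanishes. Only the terms $\sigma(-\ell_r)$ contribute, and the block is

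$$\begin{pmatrix}\beta&8c\tau\cos kh\\0&D_0+2D_2\cos2kh\end{pmatrix}.$$

It is invertible by (13).

The blocks $k=\pm1$ are complex conjugates. For $k=1$, the sum $\sum_r\omega^r\ell_r$ over either parity equals $-tz/2$. Put $D=D_0+2D_2\cos2h$. The block is

$$\begin{pmatrix}\beta-t/2&8c^2\tau-t/2\\-pt/2&D-pt/2\end{pmatrix}.$$

Its determinant is $\beta D-tH/2$, where $H=p\beta+D-8pc^2\tau$. By (14),

$$D=8c\tau-S\cos3h-4\tau D_2<8c\tau,$$

and hence

$$H=8c\tau(1-pc)+S\big(p(1-\beta)-\cos3h\big)-4\tau D_2.$$

We bound the three terms in turn. Since $1-pc\ge0.9\beta$, the first exceeds $7c\tau\beta$. Since $pc>1-\beta>1-2\tau$, the second exceeds

$$\frac Sc\big((1-2\tau)^2-(1-\tau)(1-4\tau)\big)=\frac{S\tau}c>c\tau\beta.$$

For the third, (13) and $\beta>5\tau/4$ give

$$D_2<\frac{41}{40}\,c\tau\,\frac{7/4-3\tau/2}{1-\tau}<\frac{41}{40}\cdot\frac{16}9\cdot\frac45\,c\beta<\frac32c\beta.$$

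Thus $H>(7+1-6)c\tau\beta$, and $tH/2>10c\tau\beta>\beta D$. The determinant is nonzero, which proves (p1). □

## B PROOFS OF LEMMAS 5 AND 6

**Proof of Lemma 5.** Put $y'=\tilde y+y^\bullet$, so that $y'_*=0$. The features vanish on the anchors, the sign patterns are constant, and pins remain pins. Hence

$$\tilde y^T\phi_{X(\delta)}(u_r(\delta))=\sum_{i\ne*}\alpha_{ri}\,y'_i\,u_r(\delta)^TX_i(\delta).$$

Differentiate at $0$. The term containing the derivative of $u_r$ vanishes by (p3) and Proposition 2(iii). The entries of $y'$ on the copies of $b$ sum to $-q_1$. Writing $\alpha_r(b)$ for the multiplier at $b$, we obtain

$$\tilde y^Tf'=-q_1G^T\Delta,\qquad G=\sum_rv_r\alpha_r(b)u_r. \tag{15}$$

The $z$-components of the $v_ru_r$ sum to zero. Moreover, $1-\alpha_r(b)$ equals $1/(2pc)$ for $r=0,2$, equals $1$ for $r=-1,1,3$, and vanishes otherwise. So the $z$-component of $G$ is

$$\frac{1+\omega^2}{2pc}-\nu(\omega^{-1}+\omega+\omega^3)=\omega\Big(\frac1p-\nu(3-4\tau)\Big).$$

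This is nonzero, since $1/p<5/4$ and $\nu(3-4\tau)>2$. Choose $\Delta$ so that (15) equals $1$.

Sample $*$ is not a pin, so $\Delta_*$ affects only the entry $f'_*$. Its contribution is $G_*^T\Delta_*$, where $G_*$ is the sum of $v_ru_r$ over the neurons active at $b+\eta a$. The inactive neurons are $r=-1,0,1,3$. The $z$-component of $G_*$ is therefore $1-\nu\omega(3-4\tau)$, which has nonzero imaginary part.

So $f'_*$ can be given any value. Since $\tilde y_*=0$ and $\rho^\circ_*=\kappa>0$, we can arrange $(\rho^\circ)^Tf'=0$ without changing $\tilde y^Tf'$. □

**Proof of Lemma 6.** Define $\rho(0)$ as the limit in (11). By Lemma 4, it locks neuron $r$ at $u_r$.

Choose an open cone $N$ containing $u_r$ such that, for all small $\delta$, every $u\in N$ has the same sign as $u_r$ on every input $X_i(\delta)$ that is not a pin. For small $\delta$ we have $u_r(\delta)\in N$. Let $Q_1(\delta),\dots,Q_{d-1}(\delta)$ be the distinct pins.

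Since $\rho(\delta)$ is orthogonal to the feature of $u_r(\delta)$, the sum of $\rho_i(\delta)X_i(\delta)$ over the strictly active inputs is orthogonal to $u_r(\delta)$. It is therefore a linear combination of the $Q_k(\delta)$, with coefficients continuous at $\delta=0$. It follows that, for $u\in N$,

$$v_r\,\rho(\delta)^T\phi_{X(\delta)}(u)=\sum_{k=1}^{d-1}\Big(A_k^+(\delta)\,\sigma\big(u^TQ_k(\delta)\big)+A_k^-(\delta)\,\sigma\big(-u^TQ_k(\delta)\big)\Big), \tag{16}$$

where the $A_k^\pm$ are continuous at $0$.

There are points $u$ near $u_r$ at which exactly one $u^TQ_k(0)$ is nonzero, with either sign. Locking at $\delta=0$ thus forces $A_k^\pm(0)<0$ for all $k$. These inequalities persist for small $\delta$. So (16) is nonpositive on $B_r\cap N$, and it vanishes there exactly at the multiples of $u_r(\delta)$.

On the compact set $B_r\setminus N$, the left side of (16) is strictly negative at $\delta=0$. It remains negative for small $\delta$ by uniform convergence. □

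## C PROOF OF LEMMA 7

By homogeneity, we may multiply any input and its target value by the same positive number. Unused neurons get $w_r=0$.

**The case $d=3$.** Scale every input to have last coordinate one. The inputs become points of the plane, and the neurons become ReLUs of affine functions.

Suppose that finitely many points lie in a convex polygon, and that a given edge contains none of them except its endpoints. One neuron can take any nonnegative values at those endpoints and vanish at all the other points. To see this, take an affine function with the required endpoint values. Then add a large multiple of an affine function that is zero on the edge and negative on the rest of the polygon. It follows that $\lceil k/2\rceil$ neurons produce any nonnegative values on the vertices of a convex $k$-gon, while vanishing on a given finite set of interior points.

The positively labeled inputs are the vertices of a regular $t$-gon with inradius $c$. At $\delta=0$, the odd ring points form a concentric regular $t$-gon with circumradius less than $p<c$. Its edges lie on the lines $\ell_r=0$ with $r$ even. Sample $*$ lies strictly between the points corresponding to $P_1$ and $P_0$. It satisfies $\ell_0<0$, and $\ell_r>0$ for all other even $r$.

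Hence the $t+1$ negatively labeled points are the vertices of a convex polygon, and they lie in the interior of the first polygon. Both facts persist for small $\delta$.

Use $\lceil(t+1)/2\rceil$ neurons with output weight $-1$ to fit the negative targets. Their total output at each positively labeled point is nonpositive. Then use $\lceil t/2\rceil$ neurons with output weight $+1$ to supply the positive deficits, without affecting the interior points. At most $t$ neurons of each sign are used.

**The case $d\ge4$.** Consider the linear functionals

$$\psi_1=x_--x_+,\qquad\psi_0=(1+S_-/t)\,x_+-(1+S_+/t)\,x_-.$$

The first vanishes on even ring points and is positive on odd ones. The second does the reverse. Both are positive on sample $*$. These facts are unaffected by $\delta$, which changes only $z$-components.

First fit sample $*$ with a multiple of $\sigma(\psi_1)$. Undo the scaling by $q/q_j$ on the other ring inputs. The points of either parity then form a convex polygon in an affine plane that misses the origin, and the first neuron is constant on that plane. By the choice of the $q_j$, the remaining targets on this polygon are constant on one arc of consecutive vertices and constant on its complement.

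Choose an affine function $g$ on the plane that is at least $1$ on the arc and at most $0$ on its complement. The remaining targets are a linear combination of the three neurons $\sigma(g)$, $\sigma(g-1)$ and $\sigma(1)$. Extend their arguments to linear functionals on $\mathbb R^d$ that do not depend on $\xi$.

For the even polygon, subtract a large multiple of $\psi_1$ from each argument. This leaves the neurons unchanged on that polygon, and switches them off on the odd polygon and on sample $*$. Treat the odd polygon in the same way, using $\psi_0$. Seven neurons now fit all ring samples.

Their output is constant on each of the two groups of anchors. The neurons $\sigma(-x_+)$ and $\sigma(-x_-)$ each equal one on one group and vanish on every other input. Two more neurons therefore complete the fit. Since $t\ge10$, enough neurons of each sign are available. □

## D PROOFS OF THE REMAINING STATEMENTS

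**Proof of Corollary 1.** Take the training set and the point constructed in Section 4, and put $L_0=F(w,v)>0$.

The output does not vanish at any point $\mathbf u+\theta$ with $\theta$ as in (4). Indeed, by Lemma 6, a zero output would force each block onto the ray of $u_r(\delta)$. This would contradict the independence of the features.

By compactness, the output at $T(\mathbf u+\theta)$ has norm at least $aT$ for some $a>0$, uniformly over nearby training sets. So the loss exceeds $L_0$ outside a fixed compact subset of $U$. On that subset, the loss changes uniformly continuously with the data. Thus $F(\cdot,v)>L_0/2$ on $U$ for all sufficiently close training sets.

By Theorem 1(a) and continuity, the global minimum for these training sets is below $L_0/2$. Lemmas 2 and 3 give the claim about paths. The other two inequalities follow from continuity. □

**Proof of Theorem 2.** For the lower bounds it suffices to treat $d=3$. Padding the inputs with zeros makes the additional weights irrelevant.

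*The value of $\mathsf C$ for $n>m$.* Apply Theorem 1 with $L=\epsilon$. The climb is at least $n-3\epsilon$, and $\|y\|^2=n$. Let $\epsilon\to0$ and use (2).

*The value of $\mathsf B$ for $n\ge m$.* Take the null configuration of Proposition 2. Omit Steps 1 and 2, and in Step 3 move all copies of $b$ by $\delta\Delta$. The computation in (15) gives $y^Tf'=1$ for a suitable $\Delta$.

The space $Z$ now has dimension $m$ and contains $y$. Since $V\perp y$, we have $Z=V\oplus\mathbb Rf'$ and $y\in nf'+V$. As in Step 4, for small $\delta>0$ the features form a basis of $Z$, and we obtain weights $w$ with zero loss and $\delta w\to n\mathbf u$. In particular, $w\in U$.

Exchanging neurons $0$ and $1$, together with their output weights, gives another global minimum. On any path between the two, $v_0$ changes sign. By Lemmas 2 and 3, the path exceeds loss $n-\epsilon$ when $\delta$ is small enough. Hence $\mathsf B=1$.

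*The value of $\mathsf C$ for $n\le m$.* Venturi et al. (2018, Corollary 8) prove that a one-hidden-layer network with any continuous activation and width $m\ge n$ has the descent path property for every convex empirical loss. So $\mathsf C=0$.

*The value of $\mathsf B$ for $n<m$.* We adapt the argument of Nguyen (2021). The attainable outputs form the linear span of all features, so all global minima have the same output. Let $(w,v)$ and $(w',v')$ be two of them. Every move below preserves the output.

After moving $v'$ linearly, we may assume that it is supported on a set $J$ for which the features $\phi(w'_j)$ are independent. Suppose that $w_j=w'_j$ already holds on $J_0\subsetneq J$, and take $j\in J\setminus J_0$. Since $m>n$ and the features indexed by $J_0$ are independent, some $\phi(w_k)$ with $k\notin J_0$ is a linear combination of the other features. Move $v$ linearly to make $v_k=0$. If $k\ne j$, move $w_k$ to $w_j$ and transfer the output weight of neuron $j$ to neuron $k$. Now $v_j=0$, and we move $w_j$ to $w'_j$.

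Once this has been done for all of $J$, move $v$ linearly to $v'$. Finally, move the unused first-layer weights to their positions in $w'$. So $\mathsf B=0$. □

**Proof of Proposition 1.** From $L\ge n-2y^T\hat y(w,v)$, we get $y^T\hat y(w,v)\ge(n-L)/2$. Therefore some nonzero neuron, with $u=w_r/\|w_r\|$, satisfies

$$|y^T\phi(u)|\ge\frac{n-L}{2W}.$$

Since $\|\phi(u)\|^2\le n$, the best multiple of this single neuron has loss at most $n-(n-L)^2/(4nW^2)$.

Move $v$ linearly to that one-neuron solution. Next, move the other $m-1$ first-layer vectors to those of an exact fit. Finally, move $v$ linearly to the output weights of the exact fit. The middle move does not change the loss, and convexity in $v$ bounds the loss during the other two. □
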